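# Finite-Time Stability of Switched and Hybrid Systems without a Finite-Time Stable Mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garg and Panagou gave multiple-Lyapunov-function conditions for finite-time stability of hybrid systems that have a finite-time stable mode. We remove the need for such a mode. In our conditions, a mode only drives part of the state to zero, possibly only after other parts have vanished, and every mode may be unstable. The cumulative activation time is replaced by a Boolean condition on the order of the flows and jumps. For non-Zeno solutions, this condition gives local finite-time stability if it is met within a bounded time and number of switches and jumps, or if the increments of the Lyapunov functions are bounded. A stronger increment bound gives a global result when the condition is met often enough. For cooperative networks with fractional-power damping and a prescribed switching signal, the condition is necessary and sufficient. For nonlinear modes with unique complete solutions, activated in a prescribed order, we prove a converse with lower semicontinuous Lyapunov functions. We also determine when activation times alone suffice under a dwell time. As a case study, we consider networks of scalar agents with unknown, linearly bounded couplings. With non-Zeno scheduling, the least number of simultaneously actuated agents that allows finite-time stabilization is the directed pathwidth plus one.

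**Index Terms:** Finite-Time Stability; Hybrid Systems; Multiple Lyapunov Functions; Graph Searching.

## I. Introduction

A hybrid system can have stability properties that none of its modes has. This matters when an actuator or a communication channel is shared, so that each mode acts on a few components of the state while the others drift. We ask when such a system can be brought exactly to rest after finitely many switches. Background on switched and hybrid systems can be found in [3] and [4], respectively.

### A. Stability of switched and hybrid systems

The author in [5] analyzes switched and hybrid systems with one Lyapunov function per mode. In [6], the authors allow these functions to increase while their modes are active. The authors in [7] study asymptotic stabilization when all modes are unstable. For interconnected systems, vector Lyapunov functions [8] and decomposition into strongly connected subsystems [9] are classical tools, and we use both ideas.

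### B. Related work on FTS

We abbreviate both "finite-time stability" and "finite-time stable" by FTS. The authors in [10] develop the Lyapunov theory of FTS for continuous autonomous systems. FTS of a part of the state is studied in [11], and FTS of sets for hybrid systems in [12]. Homogeneous switched systems are treated in [13], [14], and cyclic switching in [15]. In [16], the authors combine multiple Lyapunov functions with dwell-time conditions, allowing unstable modes and stabilizing or destabilizing impulses. Finite-time stabilization in successive stages is a known design technique for particular systems, such as chained forms [17].

The closest work is [1, Theorem 2], together with its variant in [2]. There, the authors bound the cumulative increments of the Lyapunov functions. They require one mode $F$ to satisfy $\dot V_F\le -cV_F^\beta$ for a positive definite $V_F$, and to be active long enough, with a dwell time. That mode must therefore be able to bring the whole state to the origin by itself.

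### C. Contributions

**FTS without an FTS mode:** Theorem 1 replaces the FTS mode by invariance and conditional decay properties of parts of the state, recorded in one graph per mode. One of its local statements needs no bound on the increments. With a single part, the theorem gives the local statement of [1, Theorem 2], with the increment bound imposed at all times and the origin invariant. It also gives a corrected form of the global statement.

**Necessity:** Theorem 2 shows that the condition on the switching signal is exact for every cooperative network of the form (7). Theorem 3 shows that suitable graphs exist whenever a prescribed sequence of modes, with unique complete solutions, brings a set of states to the origin for all durations above a dwell time. The Lyapunov functions obtained there are lower semicontinuous.

**Switching-signal design, and an application:** Under a dwell time, Theorem 4 characterizes the graphs for which activation times alone guarantee FTS. Theorem 5 gives the complexity of the resulting tests. Theorem 6 determines how many agents of the uncertain network (9) must be actuated at once under non-Zeno scheduling.

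### D. Organization

Section II contains the main result and the two necessity results. Section III treats switched systems, the choice of the switching signal, and the case study. Section IV gives examples, and Section V concludes. The two lemmas are proved in the appendices.

## II. FTS of Hybrid Systems

### A. Preliminaries

We write $[m]=\{1,\dots,m\}$ and $\lceil y\rfloor^\beta=\operatorname{sign}(y)|y|^\beta$, applied entrywise to vectors. The upper right Dini derivative is $D^+$. As in [1], a function $\alpha:\mathbb R_+\to\mathbb R_+$ is of class $\mathcal{GK}$ if it is increasing, vanishes at zero, and is continuous there. Graphs are directed, and *component* means strongly connected component.

Consider the hybrid system
$$
\dot x=f_{\sigma_f}(x),\quad x\in C,\qquad\qquad x^+=g_{\sigma_g}(x),\quad x\in D, \tag{1}
$$
with $x\in\mathbb R^n$, finitely many continuous modes $f_i$, $i\in\Sigma$, and finitely many jump maps $g_j$. The switching signals may depend on time and state. Let $\mathcal S$ be a family of solutions, taken together with their switching signals.

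**Assumption 1.** Every solution in $\mathcal S$ is defined on $[0,\infty)$ and has finitely many switches and jumps in each bounded interval.

The origin is *Lyapunov stable* (LS) if for each $\eta>0$ there is $\delta>0$ such that the solutions in $\mathcal S$ with $\|x_0\|\le\delta$ satisfy $\|x(t)\|\le\eta$ for all $t$. It is *FTS* if, in addition, each solution starting in some neighborhood of the origin is zero from some finite time on. It is *globally FTS* if this neighborhood is $\mathbb R^n$.

**Definition 1.** A *block structure* consists of:

- closed sets $Z_1,\dots,Z_m\subseteq\mathbb R^n$ whose intersection is $\{0\}$;
- for each mode $i$, a graph $G_i$ on $[m]$, some of whose components are *marked*;
- for each jump map $g_j$, a graph $H_j$ on $[m]$, with loops allowed.

Typically, $Z_k$ is the set where the $k$-th block of coordinates vanishes. Put
$$
\operatorname{supp}x=\{k:x\notin Z_k\},\qquad Z_P=\bigcap_{k\in P}Z_k,\qquad Z_\emptyset=\mathbb R^n .
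$$
Thus $x=0$ if and only if $\operatorname{supp}x=\emptyset$.

Let $F_i$ be the union of the marked components of $G_i$. For a component $K$ of $G_i$, let $K^\uparrow$ be the set of vertices outside $K$ from which $K$ can be reached. For $X\subseteq[m]$, let $R_i(X)$ be the set of vertices reachable from $X$ in $G_i$, including $X$ itself. Let $H_j(X)$ be the set of out-neighbors of $X$ in $H_j$. Finally, define
$$
B_i(X)=R_i\big(R_i(X)\setminus F_i\big). \tag{2}
$$
So $k\in B_i(X)$ exactly when some walk from $X$ to $k$ visits an unmarked vertex. The maps $R_i$, $H_j$ and $B_i$ preserve unions, and hence inclusions.

We impose the following conditions in an open neighborhood $\Omega$ of the origin, with constants $c>0$ and $0<\beta<1$.

**(i) Invariance.** Every solution of mode $i$ in $\Omega$ satisfies $\operatorname{supp}x(t)\subseteq R_i(\operatorname{supp}x(s))$ for $s\le t$. Also, $\operatorname{supp}g_j(x)\subseteq H_j(\operatorname{supp}x)$ for all $j$ and $x\in\Omega$.

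**(ii) Conditional decay.** For each marked component $K$ of $G_i$, there is a continuous function $V_i^K\ge0$ with zero set $Z_K$ such that
$$
D^+V_i^K\le-c\,(V_i^K)^\beta
$$
along the solutions of mode $i$ that lie in $\Omega\cap Z_{K^\uparrow}$.

The first part of (i) is equivalent to forward invariance of $Z_P$ for every set $P$ that no edge of $G_i$ enters from outside. In particular, $Z_{K^\uparrow}$ is invariant under mode $i$. Condition (i) also implies that a solution that reaches the origin stays there.

Let $\Theta(v)=v^{1-\beta}/(c(1-\beta))$. Along the solutions in (ii), integration gives
$$
\Theta\big(V_i^K(x(t))\big)\le\max\big\{0,\ \Theta\big(V_i^K(x(s))\big)-(t-s)\big\},\qquad s\le t. \tag{3}
$$

### B. Main result

Fix $t_d>0$. Cut each solution into consecutive *pieces*, finitely many in each bounded interval. A piece is either a jump or a jump-free flow in one mode over an interval of finite positive length. One activation may be cut into several pieces. A flow piece is *long* if it lasts at least $t_d$, and *short* otherwise. A *segment* is a finite run of consecutive pieces.

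**Definition 2.** Assign the map $B_i$ to a long piece in mode $i$, the map $R_i$ to a short one, and the map $H_j$ to a jump $g_j$. A segment is *clearing* if these maps, applied in chronological order, send $[m]$ to $\emptyset$.

Let $h\ge1$ be an integer such that no walk in any $G_i$ meets more than $h$ marked components. One can always take $h=m$. Put
$$
\varepsilon=\Theta^{-1}(t_d/h)=\big(c(1-\beta)t_d/h\big)^{1/(1-\beta)}. \tag{4}
$$
The following lemma describes the effect of a long piece.

**Lemma 1.** Assume (i), and let the $V_i^K$ be nonnegative functions, not necessarily continuous, with zero sets $Z_K$ and satisfying (3). Let $x:[0,\ell]\to\Omega$ solve mode $i$, with $\ell\ge t_d$. If
$$
\operatorname{supp}x(\ell)\not\subseteq B_i(\operatorname{supp}x(0)),
$$
then there are a marked component $K$ and a time $s<\ell$ such that $x(t)\in Z_{K^\uparrow}$ on $[s,\ell]$ and
$$
V_i^K(x(s))-V_i^K(x(\ell))>\varepsilon .
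$$

Appendix A contains the proof. We say that a long piece *fails* if the displayed non-inclusion holds.

To state the increment bounds, let $V_i$, $i\in\Sigma$, satisfy $\underline a(\|x\|)\le V_i(x)\le\bar a(\|x\|)$ with $\underline a,\bar a\in\mathcal K_\infty$. Put $W(t)=V_{\sigma_f(t)}(x(t))$. A natural choice of $V_i$ is the sum of the $V_i^K$ and a function of the unmarked blocks.

For a long piece $[a,b]$ in mode $i$, let $s_K$ be the first time in the piece at which $x\in Z_{K^\uparrow}$. The *certified decrease* of the piece is
$$
\sum_K\big(V_i^K(x(s_K))-V_i^K(x(b))\big),
$$
summed over the marked components for which $s_K$ exists. Here $x(b)$ is the state before any jump at $b$. All terms are nonnegative by (3). Let $\Delta(t)$ be the total certified decrease of the long pieces completed by time $t$.

We can now state the main result.

**Theorem 1.** Suppose that Assumption 1 and conditions (i), (ii) hold.

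**(a)** Let the $g_j$ be continuous at the origin. Suppose there are $N$ and $T$ such that every solution in $\mathcal S$ has a clearing initial segment with at most $N$ pieces and duration at most $T$. Then the origin is FTS.

**(b)** Suppose there is $\alpha\in\mathcal{GK}$ such that every solution in $\mathcal S$ satisfies
$$
W(t)-W(0)\le\alpha(\|x_0\|),\qquad t\ge0. \tag{5}
$$
Then the origin is LS. If every solution also has a clearing segment, the origin is FTS.

**(c)** Suppose that $\Omega=\mathbb R^n$ and that, for some $\alpha\in\mathcal{GK}$, every solution in $\mathcal S$ satisfies
$$
W(t)-W(0)+\Delta(t)\le\alpha(\|x_0\|),\qquad t\ge0. \tag{6}
$$
Then a solution is at the origin once it has completed
$$
\gamma(\|x_0\|)=\left\lceil\frac{\bar a(\|x_0\|)+\alpha(\|x_0\|)}{\varepsilon}\right\rceil
$$
disjoint clearing segments. If every solution has that many, the origin is globally FTS.

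*Proof.* Consider a clearing segment that lies in $\Omega$ and has no failed piece. Across each piece, the final support is contained in the image of the initial support under the map of Definition 2. For jumps and short pieces this is (i), and for long pieces it is the absence of failure. Since the maps preserve inclusions, the support at the end of the segment is empty. The solution is therefore zero from then on.

Choose $\varrho>0$ so that the ball $\|x\|\le\varrho$ lies in $\Omega$ and all $V_i^K\le\varepsilon$ on it. By Lemma 1, no long piece inside this ball fails.

We first prove (a). We claim that for each $\eta\in(0,\varrho]$ there is $\delta\in(0,\eta)$ such that any piece of duration at most $T$ starting in $\|x\|\le\delta$ remains in $\|x\|\le\eta$. For jumps, this follows from continuity and $g_j(0)=0$.

If the claim were false for flows, some mode would have solutions $x_\nu$ with $x_\nu(0)\to0$ that first reach norm $\eta$ at times $t_\nu\le T$. Stopped at $t_\nu$, these solutions are uniformly Lipschitz. By the Arzelà–Ascoli theorem, a subsequence converges uniformly, with $t_\nu\to t_*$. The limit solves the same mode on $[0,t_*]$, starts at the origin, and reaches norm $\eta$. This contradicts (i).

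Applying the claim $N$ times shows that, for small $\|x_0\|$, the whole clearing initial segment lies in $\|x\|\le\eta$. It has no failed piece, so the solution is zero afterwards. This proves both stability and finite-time convergence.

Next, under (5) we have
$$
\|x(t)\|\le\underline a^{-1}\big(\bar a(\|x_0\|)+\alpha(\|x_0\|)\big),
$$
so the origin is LS. For small $\|x_0\|$ the solution stays in $\|x\|\le\varrho$, and any clearing segment brings it to the origin. This proves (b).

Finally, (6) implies (5), and it also gives $\Delta(t)\le\bar a(\|x_0\|)+\alpha(\|x_0\|)$. The case $x_0=0$ is trivial, so let $\gamma=\gamma(\|x_0\|)\ge1$. If the solution is nonzero after $\gamma$ disjoint clearing segments, then each of them contains a failed piece. In Lemma 1 we have $s_K\le s$, and $V_i^K$ is nonincreasing from $s_K$ to the end of the piece. Hence each failed piece has certified decrease greater than $\varepsilon$. Thus
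$$
\Delta>\gamma\varepsilon\ge\bar a(\|x_0\|)+\alpha(\|x_0\|),
$$
a contradiction. This proves (c). ∎

The clearing condition cannot be weakened. To show this, consider on $\mathbb R^m$ the network
$$
\dot x=A_{\sigma_f}x-\Gamma_{\sigma_f}\lceil x\rfloor^\beta,\qquad x^+=M_{\sigma_g}x, \tag{7}
$$
where each $\Gamma_i$ is diagonal and nonnegative. Give it the following block structure:

- $Z_k=\{x_k=0\}$;
- $l\to k$ in $G_i$ if $l\ne k$ and $(A_i)_{kl}\ne0$;
- a component of $G_i$ is marked if $(\Gamma_i)_{kk}>0$ at all of its vertices;
- $l\to k$ in $H_j$ if $(M_j)_{kl}\ne0$.

The network is *cooperative* if the off-diagonal entries of the $A_i$ and all entries of the $M_j$ are nonnegative.

**Theorem 2.** Prescribe a non-Zeno sequence of flows and jumps for (7), with times independent of the state. In (a) and (b), count every flow piece as long.

**(a)** If some initial segment is clearing, the origin is FTS.

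**(b)** If the network is cooperative and no initial segment is clearing, then no solution with entrywise positive $x_0$ reaches the origin.

**(c)** For any graphs $G_i,H_j$, any marking, and any $c,\beta$, there is a cooperative network (7) with these data that satisfies (i), (ii) on $\mathbb R^n$, and satisfies (6) under every non-Zeno switching signal. Loops of the $G_i$, which play no role, are disregarded.

*Proof.* We drop the mode index. Along flows,
$$
D^+|x_k|\le A_{kk}|x_k|+\sum_{l\ne k}|A_{kl}||x_l|-\Gamma_{kk}|x_k|^\beta. \tag{8}
$$
In particular, solutions are complete. Let $\lambda$ be the largest value of $A_{ll}+\sum_{k\ne l}|A_{kl}|$ over all columns and modes. Let $c_0>0$ be a lower bound for the nonzero entries of the $\Gamma_i$.

If no edge enters $P$ from outside, then $y=\sum_{k\in P}|x_k|$ satisfies $D^+y\le\lambda y$. This gives (i) for flows, and (i) for jumps is immediate. For a marked component $K$, put $V^K=\sum_{k\in K}|x_k|$. Since $\sum_{k\in K}|x_k|^\beta\ge(V^K)^\beta$, on $Z_{K^\uparrow}$ we obtain
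$$
D^+V^K\le\lambda V^K-c_0(V^K)^\beta .
$$
Thus (ii) holds near the origin with $c=c_0/2$. If $\lambda\le0$, it holds globally with $c=c_0$. Part (a) follows from Theorem 1(a), with $t_d$ no larger than any flow duration in the segment.

For (b), the nonnegative orthant is invariant. Indeed, jumps preserve it, and along flows $y=\sum_k\max\{-x_k,0\}$ satisfies $\dot y\le\mathrm{const}\cdot y$ almost everywhere.

Consider a flow piece that starts at time $0$ from a nonnegative state with support $X$. Suppose that $t>0$, $x_l(t)>0$ and $l\to k$. If $x_k(t)=0$, then $\dot x_k(t)>0$, so $x_k$ is negative just before $t$, which is impossible. Hence the support is closed under reachability at every $t>0$. For small $t>0$ it contains $X$, and therefore $R_i(X)$.

Every unmarked component in $R_i(X)$ has a vertex $k$ with $\Gamma_{kk}=0$. There $\dot x_k\ge A_{kk}x_k$, so $x_k$ stays positive to the end of the piece. The final support thus contains $B_i(X)$. At a jump, the support becomes exactly $H_j(X)$. Starting from $[m]$, the support is consequently nonempty after every piece. Since the origin is invariant, it is never reached.

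For (c), set $(A_i)_{kl}=1$ on the edges $l\to k$ with $l\neq k$, and $(A_i)_{kk}=-m$. Set $(\Gamma_i)_{kk}=c$ for $k\in F_i$, and $(M_j)_{kl}=1/m$ on the edges of $H_j$. All other entries are zero. Then $\lambda\le-1$, so (i) and (ii) hold globally.

Take $W=\|x\|_1$. It does not increase at jumps, and along flows (8) gives
$$
D^+W\le-W-\sum_k\Gamma_{kk}|x_k|^\beta,\qquad\text{while}\qquad \|\dot x\|_1\le2mW+\sum_k\Gamma_{kk}|x_k|^\beta .
$$
Hence $\Delta(t)\le\int_0^t\|\dot x\|_1\,ds\le2mW(0)$. So (6) holds with $\alpha(r)=2m^{3/2}r$. ∎

For a cooperative network, local FTS under a given signal therefore depends only on the zero patterns of the matrices and on the order of the flows and jumps. The next result shows that block structures also arise for systems with no evident decomposition.

**Theorem 3.** Let the modes $f_1,\dots,f_N$, with repetitions allowed in the list, vanish at the origin and have forward unique and complete solutions. For $t_d>0$ and $\mathcal N\subseteq\mathbb R^n$, the following are equivalent.

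**(A)** Every solution from $\mathcal N$ that runs the modes $1,\dots,N$ in this order, without jumps and each for any time at least $t_d$, ends at the origin.

**(B)** There is a block structure with $h=1$ such that (i) and (3) hold on $\mathbb R^n$, with lower semicontinuous functions $0\le V_i^K\le\varepsilon$ having zero sets $Z_K$, and
$$
B_N\circ\cdots\circ B_1(\operatorname{supp}x_0)=\emptyset\qquad\text{for all }x_0\in\mathcal N.
$$

*Proof.* Under (B), no $V_i^K$ can decrease by more than $\varepsilon$. By Lemma 1 no piece fails, and (A) follows.

Assume (A), and let $\phi_i$ be the semiflow of mode $i$, which is continuous. Put $Y_N=\{0\}$ and, for $i=N,\dots,1$,
$$
E_i=\{x:\phi_i(t,x)\in Y_i\ \text{for all }t\ge0\},\qquad Y_{i-1}=\{x:\phi_i(t_d,x)\in E_i\}.
$$
These sets are closed and contain the origin. Both $E_i$ and $Y_{i-1}$ are invariant under mode $i$, and $E_i\subseteq Y_{i-1}\cap Y_i$. Statement (A) says that $\mathcal N\subseteq Y_0$.

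Use these $2N+1$ sets as the $Z_k$, and call the corresponding vertices $y_0,\dots,y_N,e_1,\dots,e_N$. For $i<N$, let $G_i$ have three components joined in a chain:
$$
\{y_{i-1}\}\ \to\ K_i=\{e_i,y_i\}\ \to\ \{\text{all other vertices}\}.
$$
Let $G_N$ have two components, $\{y_{N-1}\}\to K_N$, where $K_N$ contains all other vertices. In each $G_i$, mark only $K_i$.

Then $Z_{K_i}=E_i$ and $Z_{K_i^\uparrow}=Y_{i-1}$. The sets whose invariance is required by (i) are $\mathbb R^n$, $Y_{i-1}$, $E_i$ and $\{0\}$. So (i) holds.

Let $\tau_i(x)\in[0,\infty]$ be the first time at which $\phi_i(\cdot,x)$ reaches $E_i$, and put
$$
V_i^{K_i}=\Theta^{-1}\big(\min\{\tau_i,t_d\}\big).
$$
Since $E_i$ is closed, this function is lower semicontinuous and has zero set $E_i$. It is bounded by $\varepsilon$. On $Y_{i-1}$ we have $\tau_i\le t_d$ and $\tau_i(\phi_i(t,x))=\max\{0,\tau_i(x)-t\}$, which gives (3).

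Finally, suppose $y_{i-1}\notin X$. By (2), $y_i\notin B_i(X)$ if $i<N$, and $B_i(X)=\emptyset$ if $i=N$. Since $y_0\notin\operatorname{supp}x_0$ for $x_0\in\mathcal N$, statement (B) follows. ∎

### C. Discussion on the main result

**Meaning of the conditions:** An edge $l\to k$ allows a nonzero block $l$ to excite block $k$. A marked component settles in finite time once everything upstream has settled. While it settles, it can excite unmarked blocks, and these can keep their descendants away from zero. This explains the two reachability operations in (2). Conditions (i) and (ii) are checked one mode at a time. For example, $Z_P$ is invariant if $D^+U\le\lambda U$ for a continuous $U\ge0$ with zero set $Z_P$.

**Comparison with earlier results:** Take $m=1$ and $Z_1=\{0\}$. Mark the vertex only in mode $F$, with function $V_F$, and let each $H_j$ be a loop. Then (i) says that the origin is invariant, and (ii) is the decay inequality of [1]. A segment is clearing exactly when it contains a long piece in mode $F$.

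Inequality (5) is the bound that the increment conditions of [1] are used to establish, here required at all times. Parts (b) and (c) use (i) and (ii) only along solutions in $\mathcal S$. So Theorem 1(b) yields the local conclusion of [1, Theorem 2]. Cutting the jump-free activations of $F$ into pieces with lengths in $[t_d,2t_d)$, Theorem 1(c) yields the global conclusion under (6), with cumulative activation time $2t_d\gamma(\|x_0\|)$. For $m\ge2$, no mode has to be FTS or even stable; see Example 1.

**The role of $\Delta$:** The sums in [1] include the decrease obtained in mode $F$. The other modes may then restore that decrease indefinitely, and the global statement of [1] fails as written; see Example 2. Inequality (6) leaves the certified decrease out of the sum. The bound in [2] on the increments of $V_F$ between activations plays a similar role.

## III. FTS of Switched Systems

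### A. FTS result

In this subsection there are no jumps, and every activation lasts at least $t_d$. We cut activations into pieces with lengths in $[t_d,2t_d)$, so a segment is described by a word over $\Sigma$. The activation condition in [1] ignores the order of the modes. We now determine when this remains possible.

Let $\mathcal L$ be the graph on $[m]$ with an edge $l\to k$ labeled $i$ whenever $k\in B_i(\{l\})$. Since the $B_i$ preserve unions, a word is clearing if and only if it labels no walk in $\mathcal L$. For a component $U$ of $\mathcal L$, let $\Sigma(U)$ be the set of labels on edges inside $U$, including loops. Consider two properties.

- **(P1)** No walk in $\mathcal L$ visits components whose sets $\Sigma(U)$ together cover $\Sigma$.
- **(P2)** No component $U$ of $\mathcal L$ has $\Sigma(U)=\Sigma$.

A *round* is a segment containing every mode.

**Theorem 4.** Suppose that Assumption 1, (i), (ii) and (5) hold.

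**(a)** Under (P1), the origin is FTS provided that each solution activates each mode for a cumulative time of at least $2mt_d$. If (P1) fails, then for every $T$ there is a signal with dwell time $t_d$, activating each mode for at least $T$, under which the network of Theorem 2(c) is not FTS.

**(b)** Under (P2), any $m$ consecutive rounds form a clearing segment. Hence the origin is FTS if each mode has infinite cumulative activation time along each solution. If also $\Omega=\mathbb R^n$ and (6) holds, it is globally FTS, and $m\gamma(\|x_0\|)$ rounds suffice. If (P2) fails, the network of Theorem 2(c) is not FTS under some periodic signal with dwell time $t_d$ that uses every mode.

*Proof.* A walk in $\mathcal L$ has at most $m-1$ edges joining distinct components.

Under the activation condition in (a), some segment contains at least $m$ pieces of each mode. If its word labeled a walk, every label would occur inside a component visited by that walk, contrary to (P1). So the segment is clearing, and Theorem 1(b) applies.

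Similarly, if $m$ consecutive rounds labeled a walk, one round would lie inside a single component, contrary to (P2). Theorem 1(b) and (c) give the positive statements in (b).

For the negative statements, note that a component with $\Sigma(U)\ne\emptyset$ has a closed walk, through any of its vertices, that uses all of its edges. If (P1) fails, take a covering walk and stop it in the last such component that it visits. Insert the closed walk $\lceil T/t_d\rceil$ times in each such component, and repeat it forever in the last. If (P2) fails, repeat forever the closed walk of a component with $\Sigma(U)=\Sigma$.

In either case, activate the successive labels for time $t_d$ each. No initial segment is clearing, and Theorem 2(b) applies. ∎

### B. Finite-time stabilizing switching signal

A clearing word, if one exists, can be found by searching the subsets of $[m]$, starting from $[m]$ and applying the maps $B_i$. Under (i) and (ii), Theorem 1(a) shows that running this word with any durations in a fixed interval $[t_d,T]$ renders the origin FTS. The three combinatorial tests have different complexities.

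**Theorem 5.** Given the graphs $G_i$ and their marked components, (P2) can be decided in polynomial time. Deciding (P1) is coNP-complete. Deciding whether a clearing word exists is PSPACE-complete.

*Proof.* The graph $\mathcal L$ and its components are computable in polynomial time, which settles (P2).

A chain of at most $m$ components certifies that (P1) fails. For hardness, take a formula in conjunctive normal form, and use the two literals of each variable as vertices. For each clause, introduce a mode with no edges, in which exactly the literals of that clause are unmarked. Add a mode $0$ with nothing marked, and with edges from both literals of each variable to both literals of the next.

The components of $\mathcal L$ are single literals. Each carries the label $0$ and the labels of the clauses containing it. A walk visits at most one literal per variable, and every truth assignment is visited by some walk. So (P1) fails exactly when the formula is satisfiable.

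A clearing word can be guessed letter by letter while storing one subset of $[m]$. By Savitch's theorem, the last problem is in PSPACE. For hardness we use the following result of [18]. Given a nondeterministic automaton with state set $Q$ and transition relations $\delta_a$, all of whose states are initial and final, it is PSPACE-complete to decide whether some word $w$ is rejected, that is, whether $\delta_w(Q)=\emptyset$.

Use two copies $Q$ and $Q'$ as vertices. For each letter $a$, introduce a mode with edges $q\to r'$ for $r\in\delta_a(q)$, and with $Q$ marked. Add a mode $0$ with edges $q'\to q$, and with $Q'$ marked. For $X,Y\subseteq Q$,
$$
B_a(X\cup Y')=(\delta_a(X)\cup Y)',\qquad B_0(X\cup Y')=X\cup Y .
$$
The first mode sends $Q\cup Q'$ to $Q$ or $Q'$. Afterwards the current set lies in one copy. Each further mode either keeps the underlying subset of $Q$ or applies some $\delta_a$ to it. So a clearing word yields a rejected word. Conversely, if $a_1\cdots a_r$ is rejected, then $0a_10a_2\cdots0a_r$ is clearing. ∎

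### C. FTS feedback for networks with shared actuation

Let $G$ be a graph on $[m]$ without loops, and let $L>0$. Consider the scalar agents
$$
\dot x_k=d_k(t)+u_k,\qquad |d_k|\le L\Big(|x_k|+\sum_{l\to k}|x_l|\Big), \tag{9}
$$
where the couplings $d_k$ are measurable and unknown. At most $s$ agents can be actuated at once. That is, $u_k=0$ for $k\notin S(t)$, where $|S(t)|\le s$. The *schedule* $S(\cdot)$ is piecewise constant, with finitely many phases in each bounded interval.

A single FTS mode requires $s=m$, because an unactuated agent is constant when $d=0$. Switching can reduce this number. For $Y\subseteq[m]$, let $\partial Y$ be the set of vertices in $Y$ with an in-neighbor outside $Y$. Define
$$
\operatorname{vs}(G)=\min_{(k_1,\dots,k_m)}\ \max_r\ \big|\partial\{k_1,\dots,k_r\}\big|,
$$
where the minimum is over all orderings of $[m]$. This is the directed vertex separation number, which equals the directed pathwidth [21].

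We need the following lemma. It is a form of the monotonicity principle for graph searching [19]–[21]. Appendix B proves it by the uncrossing argument of [19].

**Lemma 2.** Let $P_0=\emptyset,P_1,\dots,P_q=[m]$ satisfy $|P_j\setminus P_{j-1}|\le1$ and $|\partial P_j|\le w$ for all $j\geq 1$. Then $\operatorname{vs}(G)\le w$.

**Theorem 6.**

**(a)** Let $s\ge\operatorname{vs}(G)+1$ and $T>0$. There are a schedule with $m$ phases on $[0,T]$ and a discontinuous state feedback such that, for all admissible couplings, every solution satisfies $\|x(t)\|_1\le e^{LmT}\|x_0\|_1$ for $t\geq 0$, and $x(t)=0$ for $t\ge T$.

**(b)** Let $s\le\operatorname{vs}(G)$. There is a causal rule for choosing admissible couplings under which no solution with all $x_k(0)\ne0$ reaches the origin, whatever the schedule and the locally integrable inputs.

*Proof.* For (a), take an optimal ordering and put $P_r=\{k_1,\dots,k_r\}$. In phase $r$, of length $T/m$, actuate $\partial P_{r-1}\cup\{k_r\}$ with
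$$
u_k=-\Big(L|x_k|+L\sum_{l\to k}|x_l|+\kappa\big(|x_k|^{1/2}+|x_k|^{3/2}\big)\Big)\operatorname{sign}(x_k),\qquad\kappa=\frac{\pi m}{T}.
$$
Here $\operatorname{sign}(0)$ may take any value in $[-1,1]$, and solutions are absolutely continuous. The two powers are the usual fixed-time construction [22].

An actuated agent satisfies
$$
\tfrac{d}{dt}|x_k|\le-\kappa\big(|x_k|^{1/2}+|x_k|^{3/2}\big)
$$
almost everywhere. Since $\int_0^\infty dv/(v^{1/2}+v^{3/2})=\pi$, it reaches zero within time $T/m$, and it stays there while actuated.

Suppose the agents in $P_{r-1}$ are zero when phase $r$ starts. Those in $\partial P_{r-1}$ stay zero. The others have all their in-neighbors in $P_{r-1}$, so the sum $y$ of their absolute values satisfies $\dot y\le Lmy$ and stays zero. Hence all agents in $P_r$ are zero when the phase ends. By induction, $x(T)=0$. Take $u=0$ after $T$. The inequality $\frac d{dt}\|x\|_1\le Lm\|x\|_1$ gives the remaining claims.

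For (b), at the start of each phase put $\theta_k=1$ if $x_k\ge0$, and $\theta_k=-1$ otherwise. During the phase, let
$$
d_k=\theta_kL\sum_{l\to k}|x_l| .
$$
For an unactuated agent, $\theta_kx_k$ starts nonnegative and has derivative $L\sum_{l\to k}|x_l|$. Therefore, if it is zero at the end of the phase, then it and all of its in-neighbors vanish throughout the phase.

Suppose that a solution reaches the origin, and end the last phase at that time. For phase $r$, let $S_r$ be the actuated set, $I_r$ the set of agents that vanish throughout, and $Y_r$ the set of agents that vanish at the end. Put $Y_0=\emptyset$. Then $I_r\subseteq Y_{r-1}\cap Y_r$. By the preceding paragraph, the disjoint sets $\partial I_r$ and $Y_r\setminus I_r$ both lie in $S_r$. Thus
$$
|\partial I_r|+|Y_r\setminus I_r|\le s. \tag{10}
$$

Discard the phases with $Y_r=I_r$. Such a phase has $Y_r\subseteq Y_{r-1}$. After renumbering, we therefore still have $I_r\subseteq Y_{r-1}$, and the last $Y_r$ is still $[m]$.

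For each remaining phase, list $I_r$ and the sets obtained by adding the elements of $Y_r\setminus I_r$ one at a time, stopping one element short of $Y_r$. Every listed set $P$ satisfies $\partial P\subseteq\partial I_r\cup(P\setminus I_r)$. By (10), $|\partial P|\le s-1$.

Concatenate these lists and append $[m]$. The resulting sequence starts at $\emptyset$. Because $I_{r+1}\subseteq Y_r$, each set has at most one element not in its predecessor. Lemma 2 gives $\operatorname{vs}(G)\le s-1$, a contradiction. ∎

For example, an acyclic network needs one actuated agent at a time. A directed ring needs two, whatever its size. A complete network needs all $m$.

## IV. Examples

### A. Example 1: FTS with all modes unstable

Consider the cooperative network
$$
f_1(x)=\begin{bmatrix}-\lceil x_1\rfloor^{1/2}\\ x_1+x_2\end{bmatrix},\qquad
f_2(x)=\begin{bmatrix}x_1\\-\lceil x_2\rfloor^{1/2}\end{bmatrix},\qquad g(x)=2x .
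$$
Each mode has exponentially growing solutions on a coordinate axis, and the jump is expanding. The theorems of [1], [2] do not apply.

The graph $G_1$ has the edge $1\to2$, with $F_1=\{1\}$. The graph $G_2$ has no edges, with $F_2=\{2\}$. Jumps preserve supports. Hence
$$
B_2\big(B_1(\{1,2\})\big)=B_2(\{2\})=\emptyset,\qquad B_1\big(B_2(\{1,2\})\big)=B_1(\{1\})=\{2\}.
$$
Repeating a mode does not change these sets. By Theorem 2, the origin is FTS under a prescribed non-Zeno signal if and only if mode 2 is active at some time after mode 1. Running mode 2 first and then mode 1 forever fails, however long mode 2 is active. Accordingly, (P2) holds here and (P1) does not.

### B. Example 2: The increment bound for global FTS

Let $n=1$, $f_1(x)=-2\lceil x\rfloor^{1/2}$, $f_2(x)=x$, and $V_1=V_2=|x|$. Run mode 1 for one time unit. If the state is nonzero, run mode 2 until $|x|=|x_0|$, and repeat.

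Then $W(t)\le W(0)$, so (5) holds, and all the cumulative sums in [1, Theorem 2] are nonpositive. Mode 1 is globally FTS and has dwell time $1$. Yet for $|x_0|>1$ the solution is periodic, although the activation time of mode 1 exceeds every bound. Thus (6) cannot be replaced by (5) in Theorem 1(c).

## V. Conclusions and Future Work

We gave Lyapunov conditions for FTS of non-Zeno hybrid systems in which each mode settles only a part of the state. The activation time of a single FTS mode is replaced by a clearing condition on the order of flows and jumps. This condition is exact for the cooperative networks (7) under prescribed signals. For the uncertain networks (9), the number of agents that must be actuated at once is determined by the directed pathwidth.

Two questions remain open. The converse in Theorem 3 concerns a prescribed order and gives only lower semicontinuous functions, so it would be useful to know when continuous ones exist. We have also not determined the least number of clearing segments that suffices in Theorem 1(c).

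## References

[1] K. Garg and D. Panagou, "Finite-time stability of switched and hybrid systems with unstable modes," arXiv:1901.08513, 2019.

[2] K. Garg and D. Panagou, "Finite-time stability of hybrid systems: A multiple generalized Lyapunov functions approach," arXiv:1906.09109, 2019.

[3] D. Liberzon, *Switching in Systems and Control*. Birkhäuser, 2003.

[4] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems*. Princeton University Press, 2012.

[5] M. S. Branicky, "Multiple Lyapunov functions and other analysis tools for switched and hybrid systems," *IEEE Trans. Autom. Control*, vol. 43, 1998.

[6] J. Zhao and D. J. Hill, "On stability, $L_2$-gain and $H_\infty$ control for switched systems," *Automatica*, vol. 44, 2008.

[7] H. Yang, B. Jiang, V. Cocquempot, and H. Zhang, "Stabilization of switched nonlinear systems with all unstable modes: Application to multi-agent systems," *IEEE Trans. Autom. Control*, vol. 56, 2011.

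[8] R. Bellman, "Vector Lyapunov functions," *J. SIAM Control*, vol. 1, 1962.

[9] A. N. Michel, R. K. Miller, and W. Tang, "Lyapunov stability of interconnected systems: Decomposition into strongly connected subsystems," *IEEE Trans. Circuits Syst.*, vol. 25, 1978.

[10] S. P. Bhat and D. S. Bernstein, "Finite-time stability of continuous autonomous systems," *SIAM J. Control Optim.*, vol. 38, 2000.

[11] W. M. Haddad and A. L'Afflitto, "Finite-time partial stability and stabilization, and optimal feedback control," *J. Franklin Inst.*, vol. 352, 2015.

[12] Y. Li and R. G. Sanfelice, "Finite time stability of sets for hybrid dynamical systems," *Automatica*, vol. 100, 2019.

[13] Y. Orlov, "Finite time stability and robust control synthesis of uncertain switched systems," *SIAM J. Control Optim.*, vol. 43, 2004.

[14] M. Labbadi, A. Polyakov, and D. Efimov, "Accelerated stabilization of switched linear MIMO systems using generalized homogeneity," arXiv:2602.08903, 2026.

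[15] H. Yang, B. Jiang, and J. Zhao, "On finite-time stability of cyclic switched nonlinear systems," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[16] T. Zhang, X. Li, and J. Cao, "Finite-time stability of impulsive switched systems," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[17] Y. Hong, J. Wang, and Z. Xi, "Stabilization of uncertain chained form systems within finite settling time," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[18] J.-Y. Kao, N. Rampersad, and J. Shallit, "On NFAs where all states are final, initial, or both," *Theoret. Comput. Sci.*, vol. 410, 2009.

[19] D. Bienstock and P. Seymour, "Monotonicity in graph searching," *J. Algorithms*, vol. 12, 1991.

[20] J. Barát, "Directed path-width and monotonicity in digraph searching," *Graphs Combin.*, vol. 22, 2006.

[21] B. Yang and Y. Cao, "Digraph searching, directed vertex separation and directed pathwidth," *Discrete Appl. Math.*, vol. 156, 2008.

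[22] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

## Appendix A: Proof of Lemma 1

Suppose that no pair $K,s$ as in the conclusion exists. Put $X=\operatorname{supp}x(0)$ and $Q=R_i(X)\setminus B_i(X)$. By (i), vertices outside $R_i(X)$ never enter the support. It therefore suffices to show that $x(\ell)\in Z_Q$.

Both $R_i(X)$ and $B_i(X)$ are closed under reachability, and $R_i(X)\setminus F_i\subseteq B_i(X)$. So $Q$ is a union of marked components. For a component $K\subseteq Q$, no vertex of $K^\uparrow$ lies in $B_i(X)$. Each vertex of $K^\uparrow$ thus lies in $Q$ or outside $R_i(X)$.

Let $d(K)\in\{1,\dots,h\}$ be the largest number of components in $Q$ met by a walk ending in $K$. We prove by induction on $d(K)$ that
$$
x(t)\in Z_K\qquad\text{for } d(K)t_d/h\le t\le\ell .
$$
The components of $Q$ inside $K^\uparrow$ have smaller values of $d$. Hence $x(t)\in Z_{K^\uparrow}$ for $t\ge s:=(d(K)-1)t_d/h$.

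Write $v(t)=V_i^K(x(t))$, which is nonincreasing on $[s,\ell]$ by (3). If $v(t)>0$ for some $t\ge s+t_d/h$, then (3) gives
$$
\Theta(v(s))\ge\Theta(v(t))+t_d/h .
$$
The function $\Theta^{-1}$ is a multiple of a power greater than one, so it is strictly superadditive on positive numbers. Therefore
$$
v(s)>v(t)+\varepsilon\ge v(\ell)+\varepsilon,
$$
contrary to our supposition. This completes the induction. Since $\ell\ge t_d$, we obtain $x(\ell)\in Z_Q$. ∎

## Appendix B: Proof of Lemma 2

Put $b(Y)=|\partial Y|$, and let $N[k]$ consist of $k$ and its in-neighbors. Then
$$
b(Y)=|Y|-\sum_k\mathbf 1\{N[k]\subseteq Y\}.
$$
Each indicator is supermodular in $Y$, so
$$
b(X\cup Y)+b(X\cap Y)\le b(X)+b(Y). \tag{11}
$$

Among all sequences of the given length that satisfy the hypotheses, choose one minimizing $\sum_jb(P_j)$ and, subject to that, $\sum_j|P_j|$. We show that $P_{j-1}\subseteq P_j$ for all $j$. This is clear for $j=1$ and $j=q$, so let $1<j<q$.

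Replacing $P_j$ by $P_{j-1}\cup P_j$ preserves the conditions on successive differences. By minimality, $b(P_{j-1}\cup P_j)\ge b(P_j)$. Then (11) gives $b(P_{j-1}\cap P_j)\le b(P_{j-1})$.

Replacing $P_{j-1}$ by $P_{j-1}\cap P_j$ therefore preserves all the hypotheses and does not increase the first sum. By minimality, it cannot decrease the second sum. Hence $P_{j-1}\subseteq P_j$.

The sequence thus increases from $\emptyset$ to $[m]$ by at most one vertex at a time. The order in which the vertices enter shows that $\operatorname{vs}(G)\le w$. ∎
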